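\documentclass[final,3p,times]{elsarticle}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmu}{\widetilde{\mu}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Local stability in non-ergodic multi-class product form networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the Goodman--Massey theorem on non-ergodic Jackson networks to open multi-class networks with Poisson arrivals and Markovian routing. The networks consist of symmetric queues with class dependent exponential service requirements, and of exponential first come first served servers with class independent rates, which may be skill based and then collaborate. The load is arbitrary, and critically loaded stations are allowed. Nonlinear traffic equations single out the bottleneck classes, whose queues diverge in probability. The other classes converge jointly to an explicit product form, in total variation and at a polynomial rate. No monotonicity is needed.
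\end{abstract}

\end{frontmatter}

\section{Introduction}

The classical product form theorems \cite{BCMP,Kelly} describe an open network only when every station has spare capacity. Once a single station is overloaded there is no stationary distribution, although much of the network may continue to work normally. One would like to know which part this is, and how it is distributed. For Jackson networks, which have one class at each station, Goodman and Massey \cite{GM} answered both questions in 1984.

Adan, Foss, Shneer and Weiss \cite{AFSW} call this behavior local stability, and give two general criteria for it. Both require that the divergent components are known, and that the remaining components move as a Markov chain while the divergent ones are positive. When the divergence is only in probability, as at a critically loaded station, they also require monotonicity, and they show by an example that this cannot simply be dropped.

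Multi-class networks do not meet these requirements. A long queue continues to influence the rest of the network through the classes of its customers. With feedback, its composition depends in turn on the entire history of the network. No monotonicity is available, and it is not clear beforehand which queues diverge.

We prove that the conclusion of Goodman and Massey nevertheless holds, at every load and for every open Markovian routing, in networks of exponential symmetric queues and exponential first come first served (FCFS) servers with class independent rates. This is Theorem \ref{thm.main} in Section \ref{sec.main}. Section \ref{sec.examples} describes the main special cases and what was known about them.

The proof starts from the observation that the network still has a product form when it is overloaded. This is not an invariant distribution but an \emph{excessive measure} of polynomial growth (Section \ref{sec.excessive}). The density of the time $t$ distribution with respect to this measure must be nearly constant along transitions. Sections \ref{sec.fcfs} and \ref{sec.symmetric} use this to remove the bottlenecks one after another.

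Some ingredients have well known relatives. Proposition \ref{prop.general}(b) is a form of the entropy production method \cite{GPV}, and Bramson \cite{Bramson96} used entropy for fluid models of FCFS networks which are not overloaded. The first step of Proposition \ref{prop.stable} is modelled on the forward--backward martingale argument of Lyons and Zheng \cite{LZ}. A related but different question is the limit of the stationary distribution of a closed network as its population grows; see \cite{ADW}.

\section{Examples and earlier results}
\label{sec.examples}

\subsection{Jackson networks}

Goodman and Massey \cite{GM} solve the equations $a=\nu+P^\top(a\wedge\mu)$. They prove by stochastic comparison that the nodes with $a_i<\mu_i$ converge to independent geometric variables, and that all other nodes diverge in probability. Sommer, Daduna and Heidergott \cite{SDH} extend this to nodes with an infinite supply of work. Popov \cite{Popov} decides when a Jackson network with critical nodes is recurrent.

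\subsection{Kelly networks}

Here each station has one exponential FCFS server, which is shared by several classes with different routes \cite{Kelly}. Khanin, Khmelev, Rybko and Vladimirov \cite{KKRV} study the fluid model of a re-entrant line. They prove that it has only one solution with constant flows, and that this can fail if service rates depend on the class. We do not know of an earlier limit theorem for the distribution of the stable stations in a general non-ergodic Kelly network. By Theorem \ref{thm.main}, the limit is that of independent multi-class $M/M/1$ queues.

\subsection{Processor sharing and other symmetric queues}

Jean-Marie and Robert \cite{JR} show that an overloaded processor sharing queue with arrival rate $a$ and service time $S$ grows at the rate $\zeta>0$ which solves $\zeta=a(1-\bE e^{-\zeta S})$. See \cite{PSW} for its fluid limit and \cite{EBZ} for bandwidth sharing in overload. At processor sharing, preemptive last come first served and infinite server stations, a phase type service can be written as a sequence of exponential classes. Theorem \ref{thm.main} therefore covers the open networks of \cite{BCMP} with constant arrival rates and server speeds, phase type services at these stations, and single server FCFS stations.

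\subsection{Skill based service under FCFS}

Adan and Weiss \cite{AW} prove local stability for one overloaded pool of skill based servers with Poisson input, in which each customer is served by one server. We treat the collaborative version, also known as the redundancy model, in which several servers may work on the same customer. Its product form in the ergodic case is surveyed in \cite{GR}. We allow any number of such pools, with feedback within and between them. A pool may contain stable, critical and overloaded classes at the same time.

\section{Local stability of product form networks}
\label{sec.main}

There is a finite set of classes $\K=\F\cup\K_1\cup\dots\cup\K_J$, where the union is disjoint and $\F=\emptyset$ or $J=0$ is allowed. Class $k$ has Poisson external arrivals of rate $\nu_k\ge0$. After service, a customer of class $k$ becomes class $l$ with probability $P_{kl}$, and leaves with probability $P_{k0}=1-\sum_{l\in\K}P_{kl}$. We assume that $P$ has spectral radius less than one, and that the solution of $\lambda=\nu+P^\top\lambda$ is strictly positive. For a vector such as $\lambda$ we write $\lambda(A)=\sum_{k\in A}\lambda_k$.

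\emph{FCFS servers.} The classes of $\F$ are served by a finite set $\S$ of exponential servers with rates $\mu_s>0$. Class $k$ is compatible with a non-empty set of servers $\S(k)$. Put $\S(A)=\bigcup_{k\in A}\S(k)$ and $\mu(A)=\sum_{s\in\S(A)}\mu_s$, and assume $\S(\F)=\S$. The state is the word $c=c_1\cdots c_n$ of the classes of the customers present, in the order in which they joined their current class. Let $[c]_i=\{c_1,\dots,c_i\}$. Each server works on the first customer in $c$ who is compatible with it, and the rates of servers working on the same customer add up. A Kelly network is the case where each $\S(k)$ is a single server.

\emph{Symmetric stations.} Station $j=1,\dots,J$ serves the classes of $\K_j$, and its state is a word $y_j$ in these classes. Class $k$ requires an exponential amount of work with mean $1/\beta_k$. With $n$ customers present the station works at speed $v_j(n)$, and gives the fraction $\alpha_j(i,n)$ of it to position $i$. An arrival who finds $n-1$ customers takes position $i$ with the same probability $\alpha_j(i,n)$. We assume $0=v_j(0)<v_j(1)\le v_j(2)\le\cdots$, and that either $v_j(n)=v_j^*<\infty$ for all large $n$, or $v_j(n)=n$ and $v_j^*=\infty$ (an infinite server station).

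This defines a non-explosive Markov chain $X(t)$ with states $x=(c,y_1,\dots,y_J)$. Let $|x|$ be the number of customers, and $n_k(x)$ the number of class $k$.

The \emph{traffic equations} for the arrival rates $a_k$ and the departure rates $d_k$ are the following.
\begin{enumerate}
\item[(T1)] $a=\nu+P^\top d$, and $a_k=(1+\theta_k)d_k$ with $\theta_k\ge0$.
\item[(T2)] $d(A)\le\mu(A)$ for all $A\subseteq\F$, with equality for the sets $L_z=\{k\in\F:\theta_k>z\}$, $z\ge0$.
\item[(T3)] $\rho_j:=\sum_{k\in\K_j}d_k/\beta_k\le v_j^*$. The product $\beta_k\theta_k$ has the same value $\zeta_j$ for all $k\in\K_j$, and $\zeta_j=0$ if $\rho_j<v_j^*$.
\end{enumerate}
For given $\theta$, the linear system (T1) has a unique solution, and $0<d\le a\le\lambda$. In a Kelly network, (T2) says that an overloaded server passes on the same fraction of each of its classes.

Fix a solution and put $\Delta(A)=\mu(A)-d(A)$. Call $A\subseteq\F$ \emph{tight} if $\Delta(A)=0$. Since $\Delta$ is non-negative and submodular, a union of tight sets is tight. Let $\B$ be the largest tight set. The \emph{bottleneck classes} are those of $\B$ and those of the stations with $\rho_j=v_j^*$. They include critical classes, for which $a_k=d_k$. All other classes, and the stations with $\rho_j<v_j^*$, are called \emph{stable}. Stable classes have $a_k=d_k$.

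Let $X^\circ(t)$ be obtained from $X(t)$ by deleting all customers of bottleneck classes. On its state space define the probability distribution
\begin{equation}
\label{eq.pi}
\pi(c,y)\ \propto\ \prod_{i=1}^{|c|}\frac{a_{c_i}}{\mu(\B\cup[c]_i)-\mu(\B)}\ \prod_{j\ \mathrm{stable}}\ \prod_{i=1}^{|y_j|}\frac{a_{y_{ji}}}{\beta_{y_{ji}}\,v_j(i)} .
\end{equation}
We denote its factors by $\pi_0$ and $\pi_j$. This is the stationary distribution which the stable classes would have if they were fed by independent Poisson streams of rates $a_k$, and the servers $\S(\B)$ were removed \cite{GR,Kelly}. It exists because $a(A)<\mu(\B\cup A)-\mu(\B)$ for non-empty $A\subseteq\F\setminus\B$. Throughout, $\|\cdot\|$ is the $\ell^1$ norm.

\begin{theorem}
\label{thm.main}
For every network as above, (T1)--(T3) have a unique solution. For every initial state there is $\delta>0$ such that, as $t\to\infty$:
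\begin{enumerate}
\item[(i)] $\|\bP(X^\circ(t)\in\cdot\,)-\pi\|=O(t^{-\delta})$.
\item[(ii)] $\bP(n_k(X(t))\le t^\delta)=O(t^{-\delta})$ for every bottleneck class $k$.
\item[(iii)] Almost surely, the fraction of time which $X^\circ$ spends in any given set converges to its $\pi$-measure, the long run rate of class $k$ service completions is $d_k$, and $n_k(X(t))/t\to a_k-d_k$.
\end{enumerate}
\end{theorem}

The proof is completed in Section \ref{sec.symmetric}. We begin with existence; uniqueness will come last.

\begin{proposition}
The traffic equations have a solution.
\end{proposition}

\begin{proof}
Let $\vartheta$ consist of the $\theta_k$, $k\in\F$, and of the $\zeta_j$ with $v_j^*<\infty$; the other $\zeta_j$ are zero. Through (T1), $\vartheta$ determines $d$, $\Delta$ and $\rho$ continuously. For another such vector $\vartheta'\ge0$, with level sets $L'_z$, put
\[
\Psi(\vartheta',\vartheta)=\int_0^\infty\Delta(L_z')\,dz+\sum_{j:\,v_j^*<\infty}\zeta_j'(v_j^*-\rho_j).
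\]
The integral equals $\sum_s\mu_s\max\{\theta_k':s\in\S(k)\}-\sum_{k\in\F}\theta'_kd_k$, so $\Psi$ is convex and positively homogeneous in $\vartheta'$. By Kakutani's theorem, some $\vartheta$ with coordinates in $[0,M]$ minimizes $\Psi(\cdot,\vartheta)$ over this cube. Since $d_k\le\lambda_k/(1+\theta_k)$, for large $M$ no coordinate of $\vartheta$ equals $M$: lowering all such coordinates by the same small amount would lower $\Psi(\cdot,\vartheta)$. Hence $\vartheta$ is a minimizer over the orthant, and the minimum is zero. Indicator vectors $\vartheta'$ give the inequalities in (T2) and (T3), and $\Psi(\vartheta,\vartheta)=0$ then gives the equalities.
\end{proof}

\section{Markov chains with an excessive measure}
\label{sec.excessive}

Let $Q$ be the generator of a non-explosive chain on a countable set, with finitely many transitions into and out of each state, and let $q(x)=-Q(x,x)$. A measure $m>0$ is \emph{excessive} if $mQ\le0$. In that case $me^{tQ}\le m$, as one sees by killing the chain outside a finite set and letting the set increase. For a measure $p$ with density $f=p/m$, define
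\[
\cE(p)=\sum_{x\ne y}m(x)Q(x,y)\,|f(x)-f(y)|+\sum_y|(mQ)(y)|\,f(y).
\]
For a function $h$ we write $p(h)=\sum_xp(x)h(x)$, and $hp$ for the measure with density $h$ with respect to $p$.

\begin{proposition}
\label{prop.general}
(a) If $p_t$ is the distribution at time $t$, and the number $N_t$ of jumps up to $t$ has finite mean, then $\|p_tQ\|\le\sqrt{\bE N_t}/t$.

(b) Let $m$ be excessive. Let $p\le Rm$ be a measure of mass at most one, supported on a finite set $\Omega$ on which $q\le\Lambda$. Then
\[
\cE(p)^2\le 8\Lambda\,\|pQ\|\,\log(1+R\,m(\Omega)).
\]
\end{proposition}

\begin{proof}
(a) Multiply all rates by $1+\eta$. The new law of the path on $[0,t]$ has density $(1+\eta)^{N_t}\exp(-\eta\int_0^tq(X(r))\,dr)$. So the relative entropy of the old law with respect to the new one is $(\eta-\log(1+\eta))\bE N_t$. By Pinsker's inequality, $\|p_{(1+\eta)t}-p_t\|\le\eta\sqrt{\bE N_t}$. Divide by $\eta t$, let $\eta\downarrow0$, and use the forward equations and Fatou's lemma.

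(b) Give the edge $(x,y)$ the weight $\omega(x,y)=m(x)Q(x,y)$. Add a vertex $\partial$, with $f(\partial)=0$ and $\omega(\partial,y)=-(mQ)(y)$. The total weights into and out of each $y\ne\partial$ now both equal $m(y)q(y)$. Hence, for every $z>0$,
\[
(pQ)(y)=\sum_x\omega(x,y)(f(x)-z)-\sum_x\omega(y,x)(f(y)-z).
\]
Sum this over the finite set $\{f>z\}$. Edges inside the set cancel, and all other terms are non-positive. Therefore $\sum\omega(x,y)|f(x)-z|\le\|pQ\|$, where the sum is over the edges with exactly one end in $\{f>z\}$. Put $b=1/m(\Omega)$ and integrate over $0<z<R$ against $dz/(z+b)$:
\[
\sum_{x,y}\omega(x,y)\frac{(f(x)-f(y))^2}{2(f(x)+f(y)+b)}\le\|pQ\|\log(1+R/b).
\]
The sum of $\omega(x,y)(f(x)+f(y)+b)$ over the edges which meet $\Omega$ is at most $4\Lambda$. The Cauchy--Schwarz inequality gives the result.
\end{proof}

We return to the network, with a fixed solution of the traffic equations. Let $\sA_k$ be the stochastic kernel which adds a customer of class $k$. Let $\sD_k(x,y)$ be the rate at which a class $k$ service completion turns $x$ into $y$, before the customer is routed. Let $\phi_k(x)=\sum_y\sD_k(x,y)$ and $\phi_A=\sum_{k\in A}\phi_k$. Then for every measure $p$,
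\begin{equation}
\label{eq.Q}
pQ=\sum_{k\in\K}\big[\sigma_k\sA_k-\sigma_k+p\sD_k-\phi_kp\big],\qquad
\sigma_l=\nu_lp+\sum_{k\in\K}P_{kl}\,p\sD_k .
\end{equation}
The excessive measure is obtained by speeding up the overloaded servers until they are exactly critical. Let $\bar\theta_s=\max\{\theta_k:s\in\S(k)\}$ and $\tmu(A)=\sum_{s\in\S(A)}(1+\bar\theta_s)\mu_s$. Put
\[
m(x)=m_0(c)\prod_{j=1}^Jm_j(y_j),\qquad
m_0(c)=\prod_{i=1}^{|c|}\frac{a_{c_i}}{\tmu([c]_i)},\qquad
m_j(y_j)=\prod_{i=1}^{|y_j|}\frac{d_{y_{ji}}}{\beta_{y_{ji}}v_j(i)} .
\]

\begin{proposition}
\label{prop.m}
(a) $\tmu(A)\ge a(A)$, with equality exactly when $A$ is tight. The mass $m(|x|\le n)$ grows at most polynomially in $n$.

(b) $e_k:=d_km-m\sD_k\ge0$ for all $k$. For $k\notin\F$,
\begin{equation}
\label{eq.rev}
d_k\,m(x)\sA_k(x,y)=m(y)\sD_k(y,x).
\end{equation}

(c) $-mQ\ge\sum_{k,l\in\K}P_{kl}\,e_k\sA_l$, so $m$ is excessive. If $\theta=0$, then all $e_k=0$ and $mQ=0$.
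\end{proposition}

\begin{proof}
(a) We have $\bar\theta_s>z$ exactly when $s\in\S(L_z)$. By inclusion--exclusion,
\[
\tmu(A)-a(A)=\Delta(A)+\int_0^\infty\big[\Delta(A)+\Delta(L_z)-\Delta(A\cup L_z)\big]\,dz .
\]
The integrand is non-negative by submodularity, and at most $\Delta(A)$ since $L_z$ is tight. This proves the first claim.

Cut a word at the first occurrences $k_1,\dots,k_r$ of its different letters:
\begin{equation}
\label{eq.blocks}
c=k_1w_1k_2w_2\cdots k_rw_r,\qquad w_i\ \text{a word in}\ A_i=\{k_1,\dots,k_i\}.
\end{equation}
A letter $k$ of the block $w_i$ contributes the factor $a_k/\tmu(A_i)$ to $m_0$. So the blocks $w_i$ of length $n$ have total weight $(a(A_i)/\tmu(A_i))^n\le1$. Also $m_j(|y_j|=n)=\prod_{i\le n}(\rho_j/v_j(i))$ is bounded in $n$. Polynomial growth follows.

(b) Let $k\in\K_j$. Insertion at position $i$ of a word of length $n-1$ has probability $\alpha_j(i,n)$, and multiplies $m$ by $d_k/(\beta_kv_j(n))$. The reverse move has rate $\beta_kv_j(n)\alpha_j(i,n)$. This gives \eqref{eq.rev}, and hence $e_k=0$.

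Let $k\in\F$. Every $s\in\S(k)$ has $\bar\theta_s\ge\theta_k$, so
\[
\tmu(A\cup\{k\})-\tmu(A)\ge(1+\theta_k)\big(\mu(A\cup\{k\})-\mu(A)\big).
\]
Put $r_i=\tmu([c]_i)/\tmu([c]_i\cup\{k\})$, so that $r_0=0$. Summing over the number $i$ of customers ahead of the departing one,
\[
\frac{(m\sD_k)(x)}{m(x)}=\sum_{i=0}^{|c|}a_k\,\frac{\mu([c]_i\cup\{k\})-\mu([c]_i)}{\tmu([c]_i\cup\{k\})}\prod_{h=i+1}^{|c|}r_h
\le d_k\sum_{i=0}^{|c|}(1-r_i)\prod_{h=i+1}^{|c|}r_h=d_k .
\]

(c) For $p=m$ we have $\sigma_l=a_lm-\sum_kP_{kl}e_k$, and \eqref{eq.Q} becomes
\[
mQ=\sum_k\big[a_k\,m\sA_k-\phi_km-(a_k-d_k)m\big]-\sum_{k,l}P_{kl}\,e_k\sA_l-\sum_kP_{k0}\,e_k .
\]
By \eqref{eq.rev}, the terms of the first sum with $k\in\K_j$ add up to
\[
m\sum_{k\in\K_j}\theta_k(\phi_k-d_k)=m\,\zeta_j\big(v_j(|y_j|)-\rho_j\big)\le0 .
\]
The terms with $k\in\F$ add up to $m\,(\sum_{s\ \mathrm{busy}}\bar\theta_s\mu_s-\sum_{k\in\F}\theta_kd_k)$. This is non-positive, because
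\[
\sum_{s\in\S}\bar\theta_s\mu_s=\int_0^\infty\mu(L_z)\,dz=\int_0^\infty d(L_z)\,dz=\sum_{k\in\F}\theta_kd_k .
\]
If $\theta=0$, all the inequalities in (b) and (c) are equalities.
\end{proof}

The marginals of $X(t)$ are not Markov, so we work with a class of measures which survives taking marginals. Consider families indexed by $t$ in an unbounded set, with the index suppressed. For signed measures or numbers, write $\sigma\approx\sigma'$ if $\|\sigma-\sigma'\|=O(t^{-\delta})$ for some $\delta>0$. A quantity is \emph{negligible} if it is $O(t^{-n})$ for every $n$. Constants $C$ do not depend on $t$ and may change from line to line.

A family $p$ of measures of mass at most one is \emph{tame} if $pQ\approx0$ and, for some $C$ and all large $t$, we have $p\le t^Cm$, and $p$ is supported on states with $|x|\le t^C$ and with at most $\log^2t$ customers at each infinite server station. For a tame family, sets of negligible $m$-measure have negligible $p$-measure. By Propositions \ref{prop.general}(b) and \ref{prop.m},
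\begin{equation}
\label{eq.flat}
\cE(p)\approx0 .
\end{equation}
Let $p^\circ$ be the image of $p$ under deletion of the bottleneck classes. We call $p$ \emph{balanced} if
\begin{enumerate}
\item[(B1)] $p^\circ\approx\|p\|\,\pi$;
\item[(B2)] $p(\phi_k)\approx d_k\|p\|$ for every class $k$;
\item[(B3)] for some $\delta>0$, $p(n_k\le t^\delta)\approx0$ for every bottleneck class $k$.
\end{enumerate}
We will prove that every tame family is balanced.

\section{Networks of FCFS servers}
\label{sec.fcfs}

In this section $J=0$. The rates are bounded, and $\|pe^{rQ}-p\|\le r\|pQ\|$. We construct the chain from independent Poisson clocks, one for each server and each arrival stream, and independent routing decisions. We write $\bP_p$ and $\bE_p$ for the measure and integral on paths when the initial measure is $p$.

For $U\subseteq\F$ let $\psi=(I-P)^{-1}\one_U$, and let $W_U(c)=\sum_i\psi_{c_i}$. This is the expected number of services in $U$ still needed by the customers present. There is a constant $C_0$ such that for all $U$,
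\begin{equation}
\label{eq.work}
0\le\psi_k\le C_0,\qquad QW_U=\sum_k\nu_k\psi_k-\phi_U=\lambda(U)-\phi_U .
\end{equation}

Even without bottlenecks there is something to prove, since the bound $p\le t^Cm$ allows $p$ to live on states with order $\log t$ customers.

\begin{proposition}
\label{prop.stable}
If $J=0$ and $\B=\emptyset$, then every tame family is balanced.
\end{proposition}

\begin{proof}
We may assume $\F\ne\emptyset$. Here $\theta=0$ and $a=d=\lambda$. The measure $m$ is invariant, has exponential tails by \eqref{eq.blocks}, and is proportional to $\pi$. Since $\pi(\phi_k)=d_k$, it is enough to prove (B1). For a server $s$ put
\[
u_s(c)=\sum_{i:\ s\in\S([c]_i)}\frac1{\mu([c]_i)} .
\]
The sum runs from the customer served by $s$ to the end of the word, and is empty if $s$ is idle.

\emph{Step 1: the $u_s$ move slowly.} We claim that there is $C_1$ such that, for every small $\eta>0$, there is $b>0$ with
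\begin{equation}
\label{eq.slow}
\bP_p\big(|X(0)|\le T,\ |u_s(X(r))-u_s(X(0))|>C_1\eta T\big)\le Ce^{-bT}+2T\cE(p),\qquad 0\le r\le T .
\end{equation}
Replace $\mu_s$ by $\mu_s+h$, where $h=\pm\eta$. For small $\eta$, the traffic equations of the new network are still solved by $\theta=0$. Its invariant measure is $e^{-V}m$, where
\[
V(c)=\sum_{i:\ s\in\S([c]_i)}\log\Big(1+\frac h{\mu([c]_i)}\Big),\qquad |V(c)-hu_s(c)|\le C\eta^2|c| .
\]
If $\Pi$ is the clock of $s$, the likelihood ratio on $[0,r]$ is $Z=(1+h/\mu_s)^{\Pi(r)}e^{-hr}$. Invariance of $e^{-V}m$, tested against $fe^V$ with $f=p/m$, gives
\[
\bE_m\big[f(X(r))\,Z\,e^{V(X(r))-V(X(0))}\big]=\|p\|\le1 .
\]
Summing over jumps, and using invariance of $m$, we also have $\bE_m|f(X(r))-f(X(0))|\le r\cE(p)$. Since $\bP_p=f(X(0))\bP_m$, Markov's inequality yields
\[
\bP_p\big(\log Z+V(X(r))-V(X(0))>\eta^2T\big)\le e^{-\eta^2T}+T\cE(p).
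\]
Outside an event of measure $Ce^{-bT}$, we have $|\Pi(r)-\mu_sr|\le\eta T$, and there are at most $2\nu(\F)T$ external arrivals in $[0,T]$. Then $|\log Z|\le C\eta^2T$, and $|X(0)|\le T$ implies $|X(r)|\le CT$. So, outside both exceptional events, $h\,(u_s(X(r))-u_s(X(0)))\le C_1\eta^2T$, with $C_1$ independent of $\eta$. The two signs of $h$ give \eqref{eq.slow}.

\emph{Step 2: a large population would force them to move.} Let $\epsilon=1/(3|\S|\mu(\F))$. If $|c|=N\ge1$, a server working on $c_1$ has $u_s(c)\ge N/\mu(\F)$. So, when $0$ and the numbers $u_s(c)$ are arranged in order, there is a gap of length at least $3\epsilon N$. Let $S(c)$ be the set of servers above the first such gap. Fix a possible value $S$, and put
\[
E=\{|X(0)|=N,\ S(X(0))=S\},\qquad U=\{k:\S(k)\subseteq S\}.
\]
Suppose that $E$ occurs, and that at time $r$ each $u_s$ is within $\epsilon N$ of its initial value. Then every $s\in S$ is busy, and $u_s>u_{s'}$ for all $s'\notin S$. Any server $s'$ compatible with the customer served by $s$ has $u_{s'}\ge u_s$. Hence all servers of $S$ work on classes of $U$. In particular $U\ne\emptyset$ and $\phi_U(X(r))=\mu(U)$.

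Let $\epsilon_0=\min_{A\ne\emptyset}(\mu(A)-\lambda(A))>0$. Take $T=KN$ with $K=\max(1,2C_0/\epsilon_0)$, and then fix a small $\eta$ with $C_1\eta K\le\epsilon$. By Dynkin's formula, \eqref{eq.work} and \eqref{eq.slow},
\[
-C_0N\,\bP_p(E)\le\bE_p\big[W_U(X(T))-W_U(X(0));E\big]\le-\epsilon_0T\,\bP_p(E)+CT\big(e^{-bT}+T\cE(p)\big).
\]
Rearranging and summing over $S$, we obtain
\begin{equation}
\label{eq.tight}
p(|c|=N)\le Ce^{-bN}+CN\cE(p),
\end{equation}
with constants independent of $N$.

\emph{Step 3.} The mass $p(|c|>\log^2t)$ is negligible, because $p\le t^Cm$. Let $M=\gamma\log t$. By \eqref{eq.flat} and \eqref{eq.tight}, $p(|c|>M)\approx0$ for every fixed $\gamma>0$.

A word with $|c|\le M$ can be emptied by repeatedly serving its first customer and moving that customer one step along a shortest route to the exit. The states on this path are distinct and have at most $M$ customers, and each of its edges has $m(x)Q(x,y)\ge e^{-CM}$. Hence $|f(c)-f(\emptyset)|\le e^{CM}\cE(p)$, which is $\approx0$ for small $\gamma$. Since $m$ has exponential tails and $f(\emptyset)\le1$, we get $p\approx f(\emptyset)m$. This implies (B1).
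\end{proof}

\begin{proposition}
\label{prop.fcfs}
If $J=0$, then every tame family is balanced.
\end{proposition}

\begin{proof}
We use induction on the number of classes. By Proposition \ref{prop.stable} we may assume $\B\ne\emptyset$. Let $\ell=\lceil t^\gamma\rceil$, with $\gamma>0$ so small that $\ell^5\|pQ\|\approx0$.

\emph{Step 1: the population is large.} Let $W=W_\B$. Since $\lambda(\B)\ge d(\B)=\mu(\B)\ge\phi_\B$, we have $QW\ge0$. The jumps of $W$ are at most $C_0$ in size, and some external arrival stream increases $W$, because $\sum_k\nu_k\psi_k=\lambda(\B)>0$.

Let $H(0)=0$. Let $H'$ rise linearly from $0$ to $1$ on $[0,2C_0\ell^2]$, fall linearly to $0$ on the next interval of length $\ell^3$, and vanish afterwards. Then $0\le H\le C\ell^3$. By Taylor's formula and $H'(W)\,QW\ge0$,
\[
Q(H\circ W)\ge\frac{\one\{|c|\le\ell^2\}}{C\ell^2}-\frac C{\ell^3}.
\]
Integrating against $p$ gives $p(|c|\le\ell^2)\le C/\ell+C\ell^5\|pQ\|\approx0$.

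\emph{Step 2: some tight set has a long backlog.} For a non-empty tight set $B$, let $w$ be the longest prefix of $c$ with all its letters in $B$, and let $G_B(c)=\min_{k\in B}n_k(w)$.

Consider the words with $\ell^2<|c|\le t^C$ and with $G_B(c)<2\ell$ for all such $B$. One of the blocks $w_i$ in \eqref{eq.blocks} has length at least $\ell^2/|\F|-1$. If $A_i$ is not tight, such blocks have total weight exponentially small in $\ell^2$. If $A_i$ is tight, the weights of the blocks of a given length are the probabilities of independent letters with law $a_k/a(A_i)$. Some letter of $A_i$ occurs fewer than $2\ell$ times in $w_i$, and this again has exponentially small weight. The other blocks contribute at most a power of $t$. So these words have negligible $m$-measure, and by Step 1,
\begin{equation}
\label{eq.cover}
p(G_B<2\ell\ \text{for all non-empty tight}\ B)\approx0 .
\end{equation}

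Let $\chi=\min(1,(G_B-\ell)^+/\ell)$. We check that $\chi p$, and hence also $(1-\chi)p$, is tame whenever $p$ is. We have
\begin{equation}
\label{eq.cut}
\|(\chi p)Q\|\le\|pQ\|+\sum_{x\ne y}p(x)Q(x,y)\,|\chi(y)-\chi(x)| .
\end{equation}
A transition lowers $G_B$ by at most one, so the negative increments of $\chi$ contribute at most $C/\ell$ to the sum. Without absolute values the sum equals $(pQ)(\chi)$. Hence the sum in \eqref{eq.cut} is at most $\|pQ\|+C/\ell\approx0$.

Apply this splitting for each $B$ in turn, each time to the part which is left over. By \eqref{eq.cover}, $p$ is, up to a remainder $\approx0$, a finite sum of tame families, each supported on one of the sets $\{G_B\ge\ell\}$. Properties (B1)--(B3) are additive. We may therefore assume that $G_B\ge\ell$ on the support of $p$, for one fixed non-empty tight $B$.

\emph{Step 3: the reduced network.} Delete the classes $B$ and the servers $\S(B)$. Regard moves into $B$ as exits, and give class $l\notin B$ the external arrival rate $\nu_l'=\nu_l+\sum_{k\in B}d_kP_{kl}$. Primes will refer to this network. For $A\subseteq\F\setminus B$,
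\[
\mu'(A)-d(A)=\mu(A\cup B)-\mu(B)-d(A)=\Delta(A\cup B)\ge0 .
\]
So every remaining class still has a server, and the restriction of $(a,d,\theta)$ solves the reduced traffic equations. In particular $\lambda'\ge a>0$. The largest tight set is $\B\setminus B$, so the distribution \eqref{eq.pi} is unchanged. Moreover $\tmu'(A)=\tmu(A\cup B)-\tmu(B)=\tmu(A\cup B)-a(B)$.

Let $c'$ be the word $c$ with the letters of $B$ deleted, and write $\sigma'$ for the image of a measure $\sigma$ under this map. Fix $c'$, and fix a prefix $w$ which contains every letter of $B$. The letter $c_i'$, together with all possible runs of letters of $B$ after it, has weight
\[
\frac{a_{c_i'}}{\tmu(B\cup[c']_i)}\sum_{n\ge0}\Big(\frac{a(B)}{\tmu(B\cup[c']_i)}\Big)^n=\frac{a_{c'_i}}{\tmu'([c']_i)} .
\]
Hence the joint law of $(w,c')$ under $p$ satisfies
\begin{equation}
\label{eq.joint}
p(w,c')\le t^C\,m(w)\,m'(c')\,\one\{|w|\le t^C,\ |c'|\le t^C\}.
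\end{equation}

\emph{Step 4: the backlog acts as a Poisson source.} We show that
\begin{equation}
\label{eq.source}
(p\sD_k)'\approx d_k\,p',\qquad k\in B .
\end{equation}
Run the chain from $p$, and let $\tau$ be the time of the $\ell$th service completion in $B$. Before $\tau$, what remains of the initial prefix $w$ contains every class of $B$, so all servers of $\S(B)$ work on it. The completions in $B$ up to $\tau$ therefore occur at the points of a Poisson process of rate $\mu(B)=d(B)$. Independently of these times, their classes are $k_1,\dots,k_\ell$ with probability $(\sD_{k_1}\cdots\sD_{k_\ell}\one)(w)/d(B)^\ell$. Since $m\sD_k\le d_km$,
\[
\sum_{|w|\le t^C}m(w)\,\frac{(\sD_{k_1}\cdots\sD_{k_\ell}\one)(w)}{d(B)^\ell}\le m(|c|\le t^C)\prod_{i=1}^\ell\frac{d_{k_i}}{d(B)} .
\]
Up to $\tau$, the process $c'(r)$ is determined by $c'(0)$, by these completions, and by independent randomness: external arrivals, routing decisions and the clocks of the other servers. Let $\overline\bP$ be the probability under which the same construction is driven by independent Poisson streams of completions with rates $d_k$, $k\in B$, and $c'(0)$ is independent with law proportional to $m'$ on $\{|c'|\le t^C\}$. By \eqref{eq.joint} and the last display, the joint law under $\bP_p$ of $c'(\cdot)$ and the completions, up to $\tau$, is at most a fixed power of $t$ times their law under $\overline\bP$.

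Fix $k\in B$. Let $h$ be the sign of $(p\sD_k)'-d_kp'$, let $T=\sqrt\ell$, and put
\[
M=\sum_rh(c'(r-))-d_k\int_0^Th(c'(r))\,dr ,
\]
where the sum is over the class $k$ completion times in $[0,T]$. The exponential martingale of a Poisson process gives $\overline\bE e^{\eta M}\le e^{d_k\eta^2T}$ for $|\eta|\le1$. With $\eta=\pm T^{-1/2}$ we see that $\overline\bP(|M|>T^{2/3})$ is negligible. So is $\bP_p(\tau\le T)$, and therefore so is $\bP_p(|M|>T^{2/3})$. Since $\bE_pM^2\le CT^2$, we get $|\bE_pM|\le T^{2/3}+o(1)$. On the other hand,
\[
\bE_pM=\int_0^T\big[(pe^{rQ}\sD_k)'-d_k(pe^{rQ})'\big](h)\,dr=T\,\|(p\sD_k)'-d_kp'\|+O(T^2\|pQ\|).
\]
Dividing by $T$ proves \eqref{eq.source}.

\emph{Step 5.} Apply $c\mapsto c'$ to \eqref{eq.Q}. The terms with $k\in B$ vanish. For $k\notin B$, the servers of $\S(B)$ give no service to class $k$ on the support of $p$. So $(p\sD_k)'=p'\sD_k'$ and $(\phi_kp)'=\phi_k'p'$. By \eqref{eq.source},
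\[
(\sigma_l)'\approx\nu_l'p'+\sum_{k\notin B}P_{kl}\,p'\sD_k',\qquad l\notin B .
\]
Thus $p'Q'\approx(pQ)'\approx0$. Together with \eqref{eq.joint}, this shows that $p'$ is tame for the reduced network, and by induction it is balanced. This gives (B1) for $p$, and (B2) and (B3) for $k\notin B$. For $k\in B$, (B2) follows from \eqref{eq.source}, and (B3) from $n_k\ge\ell$.
\end{proof}

\section{Networks with symmetric stations}
\label{sec.symmetric}

A long symmetric queue need not act as a source: under last come first served, its output depends on its recent input. We show that it can instead be replaced by an instantaneous passage, in which some customers are lost.

\begin{proposition}
\label{prop.all}
In every network of Section \ref{sec.main}, every tame family is balanced.
\end{proposition}

\begin{proof}
\emph{Step 1: arrivals and departures see the same measure.} Let $f=p/m$, and let $\sigma_l$ be as in \eqref{eq.Q}. For any states $x,y$,
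\[
\sigma_l(x)-a_lm(x)f(y)=\nu_lm(x)(f(x)-f(y))+\sum_kP_{kl}\Big[\sum_zm(z)\sD_k(z,x)(f(z)-f(y))-e_k(x)f(y)\Big].
\]
Take absolute values, multiply by $\sA_l(x,y)$ and sum. Off the diagonal, $\nu_l\sA_l+\sum_kP_{kl}\sD_k\sA_l\le Q$. The terms with $e_k$ are bounded by Proposition \ref{prop.m}(c). Hence
\[
\sum_{x,y}\sA_l(x,y)\,|\sigma_l(x)-a_lm(x)f(y)|\le\cE(p)\approx0 .
\]
For $l\notin\F$, use \eqref{eq.rev}, and move either the sum over $y$ or the sum over $x$ inside the absolute value:
\begin{equation}
\label{eq.pass}
\sigma_l\approx(1+\theta_l)\,p\sD_l,\qquad \sigma_l\sA_l\approx(1+\theta_l)\,\phi_lp .
\end{equation}

\emph{Step 2: bypassing the symmetric stations.} Let $\widehat P_{kl}=P_{kl}/(1+\theta_k)$ for $k\notin\F$, and $\widehat P_{kl}=0$ for $k\in\F$. Put $\nu^*=(I-\widehat P^\top)^{-1}\nu$ and $P^*=P(I-\widehat P)^{-1}$. Substitute the first relation of \eqref{eq.pass} into the definition of $\sigma_l$, and solve the linear system. Doing the same in (T1), we find for all $l\in\K$,
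\begin{equation}
\label{eq.bypass}
\sigma_l\approx\nu_l^*p+\sum_{k\in\F}P^*_{kl}\,p\sD_k,\qquad a_l=\nu_l^*+\sum_{k\in\F}P^*_{kl}d_k .
\end{equation}
The restrictions of $\nu^*$ and $P^*$ to $\F$ define a network of FCFS servers. Its customers follow their original routes, but pass through each class $k\notin\F$ at once, and survive it with probability $1/(1+\theta_k)$. So its routing is substochastic with spectral radius less than one. By \eqref{eq.bypass}, the restriction of $(a,d,\theta)$ solves its traffic equations, with the same $\B$, $m_0$ and $\pi_0$. Let $Q^*$ be its generator.

Let $Y$ be the joint state of the stations with $\zeta_j=0$. Let $g$ be any function of $Y$ with values in $[0,1]$, which may depend on $t$. Write $\sigma^g$ for the marginal of $g\sigma$ on the word $c$, and apply this operation to \eqref{eq.Q}. A term with $k\notin\F$ and $\theta_k=0$ is $\approx0$ by \eqref{eq.pass}. A term with $k\notin\F$ and $\theta_k>0$ vanishes, because $\sA_k$ and $\sD_k$ change neither $c$ nor $Y$. By \eqref{eq.bypass}, the remaining terms give $p^gQ^*\approx(pQ)^g\approx0$. By polynomial growth, $p^g\le t^Cm_0$. Thus $p^g$ is tame, and by Proposition \ref{prop.fcfs} it is balanced.

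In particular $(p\sD_k)(g)\approx d_k\,p(g)$ for $k\in\F$. By \eqref{eq.bypass}, $\sigma_l(g)\approx a_l\,p(g)$ for all $l$. We may take for $g$ the indicator of the set where the $Y$-marginal of $\sigma_l-a_lp$ is positive, or negative. So these marginals satisfy
\begin{equation}
\label{eq.Y}
(\sigma_l)_Y\approx a_l\,p_Y .
\end{equation}
The choice $g=1$, together with \eqref{eq.pass}, gives (B2) for all classes, and (B3) for the classes of $\B$.

\emph{Step 3: the stable stations.} Let $\zeta_j=0$, and define the stochastic kernel $\bar\sA=\sum_{l\in\K_j}a_l\sA_l/(\beta_l\rho_j)$. Sum the second relation of \eqref{eq.pass} over $l\in\K_j$ with weights $1/\beta_l$, and use \eqref{eq.Y}. This gives $v_j(|y_j|)\,p_Y\approx\rho_j\,p_Y\bar\sA$. If $p^{(n)}$ is the restriction of $p_Y$ to $\{|y_j|=n\}$, it follows that
\begin{equation}
\label{eq.rec}
p^{(n)}=\frac{\rho_j}{v_j(n)}\,p^{(n-1)}\bar\sA+\varepsilon_n,\qquad\sum_{n\ge1}\|\varepsilon_n\|\approx0 .
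\end{equation}
Let $j$ be stable, and put $b_n=\prod_{i\le n}(\rho_j/v_j(i))$, which is summable. Iterating \eqref{eq.rec}, and using that $v_j$ is non-decreasing,
\[
\sum_{n\ge0}\|p^{(n)}-b_n\,p^{(0)}\bar\sA^n\|\le\sum_{n\ge0}b_n\ \sum_{n\ge1}\|\varepsilon_n\|\approx0 .
\]
Started from the empty word, $\bar\sA^n$ produces $n$ independent letters with law $a_l/(\beta_l\rho_j)$. Multiplied by $b_n$, this is $m_j$ on the words of length $n$. Therefore $p_Y$ is $\approx$ the product of $\pi_j$ and its own marginal on the other stations. Repeating this for each stable $j$, the marginal of $p$ on the stable stations is $\approx\|p\|\bigotimes_j\pi_j$.

Now let $g$ be the indicator that the stable stations are in state $y$. By Step 2,
\[
\|(p^g)^\circ-p(g)\,\pi_0\|=O(t^{-\delta}).
\]
This holds uniformly in $y$, since we may choose the worst $y$ for each $t$. For small $\gamma>0$ there are $O(t^{\delta/2})$ states $y$ with at most $\gamma\log t$ customers. The other states have total mass $\approx0$, because the $\pi_j$ have exponential tails. Summing over $y$ proves (B1).

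\emph{Step 4: the bottleneck stations.} Let $\ell=t^\gamma$, with $\gamma>0$ small. Suppose first that $\rho_j=v_j^*$ and $\zeta_j=0$. Then \eqref{eq.rec} gives $\|p^{(n-1)}\|\le\|p^{(n)}\|+\|\varepsilon_n\|$. Since $p^{(n)}=0$ for large $n$, we get $\sup_n\|p^{(n)}\|\approx0$, and so $p(|y_j|\le\ell^2)\approx0$. Under $m_j$ the letters are independent given the length. So for $k\in\K_j$, the set $\{|y_j|>\ell^2,\ n_k\le\ell,\ |x|\le t^C\}$ has negligible $m$-measure. This proves (B3) for these classes.

Suppose finally that $k\in\K_j$ and $\zeta_j>0$, so that $a_k>d_k$. Let $H(n)=\int_0^n\min(1,(2-z/\ell)^+)\,dz$ and $\chi=H'(n_k)$. On the support of $p$ the rates are $O(\log^2t)$, and a transition changes $\chi$ by at most $1/\ell$. So $\chi p$ is tame by \eqref{eq.cut}, and satisfies (B2) by Step 2. Since $Qn_k=\nu_k+\sum_lP_{lk}\phi_l-\phi_k$, Taylor's formula gives
\[
(a_k-d_k)\|\chi p\|\approx p(\chi\,Qn_k)\approx(pQ)(H(n_k))\approx0,
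\]
where the last step uses $H\le2\ell$. As $p(n_k\le\ell)\le\|\chi p\|$, this proves (B3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Fix any solution of the traffic equations and an initial state $x_0$. The distribution $p_r$ of $X(r)$ satisfies $p_r\le m/m(x_0)$, since $m$ is excessive. Let $\Omega_t$ be the set of states with $|x|\le t^2$ and with at most $\log^2t$ customers at each infinite server station. Then $p_r(\Omega_t^c)$ is negligible, uniformly in $r\le t$. For the first condition this follows from the Poisson arrivals, and for the second from the bound by $m$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq.trunc}
\sup_{r\le t}\bE\big[(1+|X(r)|)^2;\ X(r)\notin\Omega_t\big]\quad\text{is negligible.}
\end{equation}
Note that $q$ and the $\phi_k$ are at most $C(1+|x|)$. Restricting a measure $p$ to $\Omega_t$ changes $pQ$ by at most $2p(q\one_{\Omega_t^c})$ in norm.

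Routes have finite mean length, so $\bE N_t=O(t)$. Proposition \ref{prop.general}(a) gives $\|p_tQ\|=O(t^{-1/2})$. Hence the restriction of $p_t$ to $\Omega_t$ is tame, and by Proposition \ref{prop.all} it is balanced. This proves (i) and (ii). It also shows that $d_k=\lim_{t\to\infty}\bE\phi_k(X(t))$. So $d$ is unique, and with it $a$ and $\theta$.

For (iii), let $h$ be $\phi_k$ or the indicator of a set of values of $X^\circ$. Let $\bar h$ be $d_k$ or the $\pi$-measure of that set. Put $I_n=[n^2,(n+1)^2]$, and let $\xi_n$ be the conditional expectation of $|I_n|^{-1}\int_{I_n}h(X(r))\,dr$ given the history up to time $n^2$.

Suppose that for some $\epsilon>0$ the event $E_n=\{\xi_n>\bar h+\epsilon\}$ has probability at least $n^{-2}$ for infinitely many $n$. For these $n$ put $t=(n+1)^2$ and
\[
p=\frac1{|I_n|}\int_{I_n}\bP(X(r)\in\cdot\mid E_n)\,dr .
\]
Then $p\le n^2m/m(x_0)$, and $\|pQ\|\le2/|I_n|$ by the forward equations. By \eqref{eq.trunc}, the restriction of $p$ to $\Omega_t$ is tame, and so $p(h)\to\bar h$. This contradicts $p(h)>\bar h+\epsilon$. The same argument applies to $\{\xi_n<\bar h-\epsilon\}$. By the Borel--Cantelli lemma, $\xi_n\to\bar h$ almost surely.

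The martingale differences $\int_{I_n}h(X(r))\,dr-|I_n|\xi_n$ have second moments $O(n^2\log^4n)$, by \eqref{eq.trunc}. So the sum of the first $n$ of them is $o(n^2)$ almost surely. Since $h\ge0$, it follows that $t^{-1}\int_0^th(X(r))\,dr\to\bar h$ almost surely. The number of class $k$ completions differs from $\int_0^t\phi_k(X(r))\,dr$ by a martingale with second moment $O(t)$, which is $o(t)$ almost surely. The law of large numbers for arrivals and routing decisions now gives $n_k(X(t))/t\to a_k-d_k$.
\end{proof}

\begin{remark}
Since $d\le\lambda$, a symmetric station or a Kelly server whose nominal load is below its capacity is locally stable, however overloaded the rest of the network may be. The requirement that FCFS rates do not depend on the class cannot be dropped. Without it, a network can be transient although every nominal load is below capacity \cite{Bramson94}.
\end{remark}

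\begin{remark}
In general the convergence in (i) is no faster than polynomial. Take two $M/M/1$ queues in tandem, initially empty, with arrival rate $1$ and service rates $1$ and $2$. The mean length of the first queue is of order $\sqrt t$, and the second queue cannot serve more customers than it receives. So $\int_0^t\big(\tfrac12-\bP(n_2(X(r))>0)\big)\,dr$ is at least of order $\sqrt t$, which forces $\delta\le1/2$. We have not tried to find the best exponent.
\end{remark}

\begin{remark}
The theorem does not cover service times which are not of phase type, or multi-class FCFS pools whose servers do not collaborate, such as those of \cite{AW}. We also do not prove that the stable classes become independent of the contents of the bottleneck queues.
\end{remark}

\end{document}
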